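# Learning-to-learn piecewise-Lipschitz functions from poisoned tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online meta-learning in which the learner is scored on true losses but sees only poisoned ones. The attack may raise or lower losses, adapt to the learner, and alter every round of every task. It need only be dispersed: the perturbation at any one parameter totals at most $k$ per task, plus $K$ over all tasks. We determine the minimax task-averaged regret up to universal constants. With $T$ tasks of $m$ rounds, $N$ parameters, and comparators taking at most $s$ values, where $2\le s\le\min\{T,\sqrt N\}$, it is
$$\min\Big\{m,\ \sqrt{m\Lambda}+k\Lambda+\frac{Ks\log N}{T}\Big\},\qquad \Lambda=\log s+\frac{s\log N}{T}.$$
One algorithm attains this rate for all $s$. It is an exponential forecaster whose weights slow down when they exceed their past records. For piecewise-Lipschitz losses, its regret scales with the task-similarity of the true optima, which it never observes. In particular, it can have sublinear regret when every task is too corrupted to be learned alone. The attack terms are unchanged under semi-bandit and bandit feedback.

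## 1 Introduction

Meta-learning uses data from many tasks to decide how a learning algorithm should start on the next one. The tasks often come from different sources, not all of which can be trusted. Balcan, Khodak, Sharma and Talwalkar [7] studied this issue for non-convex, piecewise-Lipschitz losses. They showed how to meta-learn the initialization of the exponential forecaster. They also introduced *dispersed attacks*, which may affect every round but do not concentrate anywhere in the domain, and proved that the forecaster has small true regret under them.

That guarantee has two restrictions. First, the attacks are nonnegative. The learner's true loss is then at most its observed loss, so only the attack at the optimum matters. This excludes attacks that make a bad parameter look good, as a backdoor does [4]. Second, the attack must be dispersed within each task. Every task is then learnable alone, and the other tasks contribute nothing to robustness.

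We remove both restrictions and find the optimal regret. Our attacks have either sign, and their total size at each parameter is at most $k$ per task plus $K$ over the learner's lifetime. On a $d$-dimensional domain of radius $R$, with $\beta$-dispersed piecewise $L$-Lipschitz true losses, we obtain task-averaged true regret
$$O\Big(\sqrt{m\Lambda}+k\Lambda+\frac{KsD}{T}\Big)+\tilde O\big((L+1)m^{1-\beta}\big),\qquad \Lambda=O\Big(1+V^2+\frac{sD}T\Big).\tag{1}$$
Here $V$ is the task-similarity of [7], $s$ is the number of radius-$m^{-\beta}$ balls needed to cover the true optima, and $D=O(d\log(2+Rm^\beta))$. The algorithm is not told $V$, $s$, or any of the optima.

The damage an attack can do is controlled by the *envelope* of the learner's distributions, meaning their pointwise maximum over time. We let weights move at the usual rate below the envelope and at a slower rate above it. With this rule, growth of the envelope is paid for by a reduction in observed loss. We then learn the initialization by averaging distributions that already lie below the envelope, so the meta-update creates no new exposure.

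We complement (1) in two ways.

**Optimality.** On a finite domain we prove a lower bound that matches in all six parameters $m,T,N,s,k,K$. The leading constant of the lifetime term is also optimal. Moreover, for every distribution of the optima, per-task attacks force a cost linear in its entropy, up to an additive $O(k)$. Thus $V^2$ measures the price of poisoning. For comparison, the exponential forecaster suffers $\Omega(\sqrt{mk})$ under signed per-task attacks. Under lifetime attacks, any learner that has sublinear regret on all clean inputs suffers $\Omega(m)$.

**Learning with less information.** Knowledge of $K$ can be replaced by knowledge of $s$, at the cost of one logarithmic factor. Under partial feedback the attack terms do not change. For a single $N$-armed bandit task, corrupting each arm by a total of $K$ adds only $K(\log N+2)$ to our regret bound, although the usual measure of corruption can be as large as $NK$.

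### 1.1 Related work

The meta-learner of [7] follows the framework of [14]: it runs online learning on a regret bound that depends on each task's optimum. Bandit versions use estimated optima [15]. In our setting the apparent optimum of every task may be planted by the attacker. Our meta-update is instead a variant of mixing past posteriors [8] and of Soft-Bayes [18], and it resembles Reptile [17]. The telescoping product in Lemma 3.3 comes from the analysis of Soft-Bayes. To adapt the step-size we use known devices, namely the Prod update [10] and an entropic update with a separate rate for each coordinate [11].

Work on corrupted online learning usually counts the corrupted rounds or sums the largest perturbation in each round [3, 12, 16, 19, 20]. A dispersed attack can make both quantities equal to the horizon. One defense is to use few distinct actions. Algorithms for switching costs do so and give $O(\sqrt{km\log N})$ in one task for $k\ge1$ [2, 13].

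The closest technical work is the recent paper [21], which charges a subscription cost for each distinct expert and shows that few experts suffice for near-optimal regret. Charging $k$ per subscription converts such a guarantee into robustness for one full-information task. We therefore do not claim as new that limiting distinct actions is cheaper than limiting switches. To our knowledge, the multi-task guarantee and its minimax rate are new. They do not follow by restarting a single-task method (Theorem 2.2). Nor does the bandit result follow by counting distinct actions, since a bandit learner must try a constant fraction of the arms. Finally, our envelope grows in the manner of a fractional solution to online set cover [1, 9], which inspired that part of the algorithm.

## 2 Preliminaries and the effect of signed attacks

This section defines the model, shows where existing methods fail, and relates task-similarity to the quantities in our analysis. Logarithms are natural, and $\log^+v=\max\{0,\log v\}$.

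### 2.1 Meta-learning setup

There are $T$ tasks with $m$ rounds each, on a domain $C$. In round $i$ of task $t$, the adversary chooses a **true loss** $\ell_{t,i}:C\to[0,1]$ and a **perturbed loss** $\tilde\ell_{t,i}:C\to[0,1]$. It knows the algorithm and all past actions, but not the current random draw. The learner plays $\rho_{t,i}$, is charged $\ell_{t,i}(\rho_{t,i})$, and observes only $\tilde\ell_{t,i}$. The **attack** is $a_{t,i}=\tilde\ell_{t,i}-\ell_{t,i}$.

The **task-averaged true regret** against $u=(u_1,\dots,u_T)\in C^T$ is
$$\bar R(u)=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big(\ell_{t,i}(\rho_{t,i})-\ell_{t,i}(u_t)\big).\tag{2}$$
As in [7], we assume each task has an optimum $\rho_t^*\in\arg\min_\rho\sum_i\ell_{t,i}(\rho)$, and we write $\bar R_{T,m}=\bar R(\rho_1^*,\dots,\rho_T^*)$.

The domain is either finite or a compact subset of a radius-$R$ ball in $\mathbb R^d$. In the second case we use the standard condition on discontinuities.

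**Definition 2.1** ([6, 7]). Random losses $\ell_1,\dots,\ell_m$ are **$\beta$-dispersed** with Lipschitz constant $L$ if, for all $\epsilon\ge m^{-\beta}$,
$$\mathbb E\max_{\|\rho-\rho'\|_2\le\epsilon}\big|\{i:\ell_i(\rho)-\ell_i(\rho')>L\|\rho-\rho'\|_2\}\big|\le\tilde O(\epsilon m).$$

### 2.2 Learning under dispersed attacks

**Definition 2.2.** An attack is **$(k,K)$-dispersed** if $|a_{t,i}|\le a'_{t,i}+a''_{t,i}$ for nonnegative functions satisfying
$$\sum_{i}a'_{t,i}(\rho)\le k\quad\text{for all }t,\rho,\qquad\quad\sum_{t,i}a''_{t,i}(\rho)\le K\quad\text{for all }\rho.$$

No condition is placed on the sign, support or continuity of the attack. In [7], each attack is supported on a ball of radius $m^{-\beta_a}$, and the centers are dispersed. The smallest valid per-task budget then has expectation $\tilde O(m^{1-\beta_a})$. We treat that model in Corollary 5.1.

The lifetime budget allows much more. Suppose task $t$ reports arbitrary values on a set $P_t$ in all of its rounds, and no parameter lies in more than $\gamma T$ of these sets. This attack is $(0,\gamma Tm)$-dispersed.

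The exponential forecaster with step-size $\lambda$ and uniform initialization samples with density proportional to $\exp(-\lambda\sum_{l<i}\tilde\ell_l)$. For nonnegative attacks its regret is additive in $k$ [7]. Signed attacks break this, even in one dimension.

**Theorem 2.1.** *There is a constant $c>0$ with the following property. For every even $m$, integer $1\le k\le cm$ and $\lambda\in(0,1]$, some task on $[0,1]$ gives this forecaster expected true regret at least $c\sqrt{mk}$. Its true and perturbed losses are both $1$-dispersed with $L=1$. Its attack is $(k,0)$-dispersed and is supported in each round on an interval of length at most $2k/m$.*

Lifetime attacks defeat much broader classes of learners.

**Theorem 2.2.** *Let $C$ be finite with $|C|>T$. Consider instances in which all tasks have the same true optimum and the attack is $(0,m)$-dispersed.*

1. *A learner whose play in each task depends only on that task's observations has $\mathbb E\bar R_{T,m}\ge m/2$ on some such instance.*
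2. *On one such instance, the task-averaged regrets of any learner on the true and on the perturbed losses sum to at least $m/2$.*

The perturbed losses in part 2 could also be presented with no attack. Hence a learner with $o(m)$ regret on all clean inputs has linear true regret here. A robust learner must sometimes pass over a parameter that looks optimal for an entire task.

### 2.3 Task-similarity

Let $\mathcal B(\rho,r)$ be the closed ball of radius $r$ around $\rho$. We use the **average negative log-overlap** of [7], evaluated at the true optima:
$$V^2=\inf_w\ -\frac1T\sum_{t=1}^T\log w\big(\mathcal B(\rho_t^*,m^{-\beta})\big).\tag{3}$$
The infimum is over probability measures on $C$.

For a comparator sequence $u$, let $s(u)$ be its number of distinct values. If these occur $n_1,\dots,n_{s(u)}$ times, its empirical entropy is $H(u)=\sum_l\frac{n_l}T\log\frac T{n_l}$. The next lemma lets us work on a fixed finite set with no loss in task-similarity.

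**Lemma 2.1.** *Let $\mathcal N\subset C$ be a finite $m^{-\beta}$-net, and suppose that $s$ balls of radius $m^{-\beta}$ cover the true optima. Then some $u\in\mathcal N^T$ satisfies $s(u)\le s$, $H(u)\le V^2$, and $\|u_t-\rho_t^*\|_2\le3m^{-\beta}$ for all $t$.*

## 3 An algorithm for robustly meta-learning the initialization and step-size

Fix a set $\mathcal N$ of $N\ge2$ parameters and the step-size grid
$$\mathcal G=\big\{2^{h-1}/\sqrt m\ :\ h\in\mathbb Z_{\ge0},\ 4^h\le\min\{m,7\log N\}\big\}\subset(0,\tfrac12].$$
The learner keeps a distribution on $\mathcal J=\mathcal N\times\mathcal G$. We write $\lambda_j$ for the step-size of a pair $j\in\mathcal J$, and we regard functions on $\mathcal N$ as functions on $\mathcal J$. Set $D=\log|\mathcal J|$. Since $4^{|\mathcal G|-1}\le7\log N<4^N$, we have both $D\le2\log N$ and $D=(1+o(1))\log N$.

Besides its distribution $p$, the learner stores a **task envelope** $y$ and a **lifetime envelope** $x$. Given a vector $g\in\mathbb R^{\mathcal J}$, it moves to the distribution $p'$ satisfying
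$$\frac1{\lambda_j}\log\frac{p'(j)}{p(j)}+2k\log^+\frac{p'(j)}{y(j)}+K\log^+\frac{p'(j)}{x(j)}=\theta-g(j)\qquad\text{for all }j,\tag{4}$$
where $\theta$ is chosen so that $\|p'\|_1=1$.

As a function of $\log p'(j)$, the left side is an increasing piecewise-linear bijection of $\mathbb R$. Thus $\theta$ and $p'>0$ exist and are unique. They can be found by bisection on $\theta$, at cost $O(|\mathcal J|)$ per step. A weight always falls at the rate $\lambda_j$, but it rises at that rate only until it reaches a past record.

> **Algorithm 1: Ratcheted forecaster (task $t$)**
>
> **Input:** initialization $w_t$, lifetime envelope $x_{t-1}$, budgets $k,K$.
>
> 1. Set $p_{t,1}=w_t$, $y=w_t$ and $x=x_{t-1}$.
> 2. For $i=1,\dots,m$:
>    - Draw a pair from $p_{t,i}$, play its parameter, and observe $\tilde\ell_{t,i}$.
>    - Set $g_{t,i}(j)=-\lambda_j^{-1}\log\big(1-\lambda_j\tilde\ell_{t,i}(j)\big)$.
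>    - Obtain $p_{t,i+1}$ from (4) with $p=p_{t,i}$ and $g=g_{t,i}$.
>    - Set $y\leftarrow\max\{y,p_{t,i+1}\}$ and $x\leftarrow\max\{x,p_{t,i+1}\}$ coordinatewise.
> 3. Return $p_{t,m+1}$, $y_t=y$ and $x_t=x$.

> **Algorithm 2: Meta-learning the ratcheted forecaster**
>
> 1. Let $w_1=x_0$ be the uniform distribution on $\mathcal J$, and set $\eta=D/T$.
> 2. For $t=1,\dots,T$, run Algorithm 1 and set
> $$q_t=\frac12\Big(p_{t,m+1}+\frac{y_t}{\|y_t\|_1}\Big),\qquad w_{t+1}=\frac{w_t+\eta q_t}{1+\eta}.$$

The first lemma bounds the effect of the attack by the masses of the envelopes. It and the next two lemmas hold for arbitrary real vectors $g_{t,i}$, which we use in Section 5.

**Lemma 3.1.** *For every $(k,K)$-dispersed attack and every $u\in\mathcal N^T$,*
$$\sum_{t,i}\big(\langle p_{t,i},|a_{t,i}|\rangle+|a_{t,i}(u_t)|\big)\le k\sum_t\|y_t\|_1+K\|x_T\|_1+kT+Ks(u).$$

*Proof.* We show by induction that $w_t\le x_{t-1}$, which holds for $t=1$. If it holds for $t$, then $p_{t,i}\le y_t\le x_t$ for all $i\le m+1$. Since $\|y_t\|_1\ge1$, we also have $q_t\le x_t$. Therefore $w_{t+1}\le x_t$.

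It follows that $\langle p_{t,i},|a_{t,i}|\rangle\le\langle y_t,a'_{t,i}\rangle+\langle x_T,a''_{t,i}\rangle$, and summing gives the first two terms. At the comparators, $a'$ contributes at most $k$ per task and $a''$ at most $K$ per distinct value. ∎

### 3.1 Paying for the envelopes

The envelopes may become large. We show that when they do, the learner's observed loss is smaller by a corresponding amount. Define
$$\phi_{t,i}=\sum_jp_{t,i}(j)\,\frac{1-e^{-\lambda_jg_{t,i}(j)}}{\lambda_j},\qquad\Delta=\frac1{\min\mathcal G}-\frac1{\max\mathcal G}.\tag{5}$$
For the vectors $g_{t,i}$ of Algorithm 1, we have exactly $\phi_{t,i}=\langle p_{t,i},\tilde\ell_{t,i}\rangle$.

**Lemma 3.2.** *For every task $t$ and every $j\in\mathcal J$,*
$$\begin{aligned}&\sum_i\big(\phi_{t,i}-g_{t,i}(j)\big)+k\|y_t\|_1+K\big(\|x_t\|_1-\|x_{t-1}\|_1\big)\\&\qquad\le\Big(\frac1{\lambda_j}+2k\Big)\log\frac{2q_t(j)}{w_t(j)}+K\log\frac{x_t(j)}{x_{t-1}(j)}+\Delta+2k.\end{aligned}$$

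*Proof.* Consider one round, and use primes for values after the update. Equation (4) says that, for every $j$,
$$\theta=g(j)+\frac1{\lambda_j}\log\frac{p'(j)}{p(j)}+2k\log\frac{y'(j)}{y(j)}+K\log\frac{x'(j)}{x(j)}.\tag{6}$$
We average this identity over $j\sim p'$ and apply $v\log(v/v_0)\ge v-v_0$. For the first two terms,
$$\frac{p'(j)}{\lambda_j}\log\frac{p'(j)}{p(j)e^{-\lambda_jg(j)}}\ge\frac{p'(j)-p(j)}{\lambda_j}+p(j)\frac{1-e^{-\lambda_jg(j)}}{\lambda_j}.$$
For the third term, either $y'(j)=y(j)$ or $y'(j)=p'(j)$. In both cases $p'(j)\log\frac{y'(j)}{y(j)}\ge y'(j)-y(j)$. The same holds for $x$. Writing $\Psi(p)=\sum_jp(j)/\lambda_j$, we obtain
$$\theta\ge\phi+\Psi(p')-\Psi(p)+2k\big(\|y'\|_1-\|y\|_1\big)+K\big(\|x'\|_1-\|x\|_1\big).\tag{7}$$

Now combine (7) with (6) for the given $j$, and sum over the task. Any two values of $\Psi$ differ by at most $\Delta$, so
$$\begin{aligned}&\sum_i\big(\phi_{t,i}-g_{t,i}(j)\big)+2k\big(\|y_t\|_1-1\big)+K\big(\|x_t\|_1-\|x_{t-1}\|_1\big)\\&\qquad\le\frac1{\lambda_j}\log\frac{p_{t,m+1}(j)}{w_t(j)}+2k\log\frac{y_t(j)}{w_t(j)}+K\log\frac{x_t(j)}{x_{t-1}(j)}+\Delta.\end{aligned}$$
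The result follows from $p_{t,m+1}\le2q_t$, $\ y_t\le2\|y_t\|_1q_t$, and $2\log\|y_t\|_1\le\|y_t\|_1$. ∎

On the right side of the lemma, $K$ multiplies a quantity that telescopes across tasks. It is therefore paid once per distinct comparator, however often that comparator returns.

### 3.2 Meta-learning the initialization

It remains to control $\log(q_t(j)/w_t(j))$. We do not know which tasks share a true optimum, so we need a bound for all sets of tasks at once.

**Lemma 3.3.** *For every $j\in\mathcal J$ and every set $I\subset[T]$ of size $n\ge1$,*
$$\sum_{t\in I}\log\frac{q_t(j)}{w_t(j)}\le n\log\frac{2T}n+2D.$$

*Proof.* Let $z_t=\log\big(1+\eta q_t(j)/w_t(j)\big)>0$. The meta-update gives
$$\sum_{t=1}^Tz_t=\log\frac{w_{T+1}(j)}{w_1(j)}+T\log(1+\eta)\le D+\eta T=2D.$$
Also $\eta q_t(j)/w_t(j)=e^{z_t}-1\le z_te^{z_t}$. By concavity of the logarithm,
$$\sum_{t\in I}\log\frac{q_t(j)}{w_t(j)}\le\sum_{t\in I}\log\frac{z_t}\eta+\sum_{t\in I}z_t\le n\log\frac{2D}{\eta n}+2D.$$
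Substituting $\eta=D/T$ completes the proof. ∎

### 3.3 Combining the two

For $u\in\mathcal N^T$, define
$$\Lambda(u)=H(u)+\log4+\frac{2s(u)D}T.\tag{8}$$

**Theorem 3.1.** *On every sequence of losses whose attack is $(k,K)$-dispersed on $\mathcal N$, Algorithm 2 satisfies*
$$\frac1T\sum_{t,i}\big(\langle p_{t,i},\ell_{t,i}\rangle-\ell_{t,i}(u_t)\big)\le7\sqrt{m\Lambda}+5k\Lambda+\frac{K(sD+s+1)}T\tag{9}$$
*simultaneously for all $u\in\mathcal N^T$, where $s=s(u)$ and $\Lambda=\Lambda(u)$.*

*Proof.* Fix $\lambda\in\mathcal G$ and set $j_t=(u_t,\lambda)$. Group the tasks by the value of $u_t$ and apply Lemma 3.3 to each group. This gives
$$\sum_t\log\frac{2q_t(j_t)}{w_t(j_t)}\le T\Lambda.$$
Each coordinate of $x$ is nondecreasing, starts at $e^{-D}$, and is at most $1$. Hence
$$\sum_t\log\frac{x_t(j_t)}{x_{t-1}(j_t)}\le sD.$$
Summing Lemma 3.2 over tasks and using $\|x_0\|_1=1$ now yields
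$$\sum_{t,i}\big(\phi_{t,i}-g_{t,i}(j_t)\big)+k\sum_t\|y_t\|_1+K\|x_T\|_1\le T\Big(\frac\Lambda\lambda+2k\Lambda+\Delta+2k\Big)+K(sD+1).$$
The envelope terms on the left are exactly those in Lemma 3.1. Since $\Lambda>1$, the left side of (9) is therefore at most
$$\mathcal E+\frac\Lambda\lambda+\Delta+5k\Lambda+\frac{K(sD+s+1)}T,\tag{10}$$
where
$$\mathcal E=\frac1T\sum_{t,i}\big(\langle p_{t,i},\tilde\ell_{t,i}\rangle-\phi_{t,i}+g_{t,i}(j_t)-\tilde\ell_{t,i}(u_t)\big).$$
Up to this point we have not used the particular vectors $g_{t,i}$ or the particular grid.

In Algorithm 1 the first two terms of each summand of $\mathcal E$ cancel. The inequality $-\log(1-v)\le v+v^2$ on $[0,\frac12]$ then gives $\mathcal E\le\lambda m$. Also $\Delta\le2\sqrt m\le2\sqrt{m\Lambda}$.

If $\Lambda>m$, then (9) is trivial. Otherwise $1<\Lambda\le\min\{m,7\log N\}$, because $H(u)\le\log N$, $s\le T$ and $D\le2\log N$. Choose $h$ with $4^h\le\Lambda<4^{h+1}$. Then $\lambda=2^{h-1}/\sqrt m$ belongs to $\mathcal G$, and $\lambda m+\Lambda/\lambda\le\frac92\sqrt{m\Lambda}$. Substituting into (10) proves (9). ∎

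The theorem holds for each realized sequence, so it applies to adaptive adversaries and to comparators chosen in hindsight. By the Azuma–Hoeffding inequality, with probability $1-\delta$ it also bounds $\bar R(u)$ for all $u$, up to an additional $\sqrt{m\log(1/\delta)/(2T)}$.

For piecewise-Lipschitz losses, take $\mathcal N$ to be an $m^{-\beta}$-net of $C$ with at most $(2+2Rm^\beta)^d$ points. Then $D\le2d\log(2+2Rm^\beta)$.

**Theorem 3.2.** *Suppose the true losses of each task are $\beta$-dispersed with Lipschitz constant $L$, and the attack is $(k,K)$-dispersed. Let $s$ be the least number of radius-$m^{-\beta}$ balls covering the true optima, and let $\Lambda=V^2+\log4+2sD/T$. Then Algorithm 2 satisfies*
$$\mathbb E\bar R_{T,m}\le\mathbb E\Big[7\sqrt{m\Lambda}+5k\Lambda+\frac{K(sD+s+1)}T\Big]+\tilde O\big((L+1)m^{1-\beta}\big).$$

*Proof.* Apply Theorem 3.1 to the sequence $u$ from Lemma 2.1. Let $Z_t$ be the maximum in Definition 2.1 for task $t$ at $\epsilon=3m^{-\beta}$. Then
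$$\sum_i\big(\ell_{t,i}(u_t)-\ell_{t,i}(\rho_t^*)\big)\le3Lm^{1-\beta}+Z_t,$$
and $\mathbb EZ_t=\tilde O(m^{1-\beta})$. ∎

Consider $k=0$ and $K=m$, the budgets of Theorem 2.2. After $T\ge sD\sqrt m$ tasks, the bracketed quantity is $O((1+V)\sqrt m)$, although every task may be unlearnable alone.

The theorem also applies to the greedy knapsack, independent set and $\alpha$-Lloyd's families. Their losses are piecewise constant in one bounded parameter and are $\frac12$-dispersed under the assumptions in [7]. If each task misreports on its own set, and each parameter is affected in at most a $\gamma$ fraction of tasks, the true regret is $\tilde O(\sqrt m+\gamma m\,\mathbb Es)$.

Without attacks, our transient term is of lower order once $T\ge sD$. The corresponding term in [7] contains a power of the inverse volume of an $m^{-\beta}$-ball, which is exponential in $d$. In exchange, our limiting term is $O((1+V)\sqrt m)$ rather than $2V\sqrt m$.

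## 4 Lower bounds for robust meta-learning

In this section $C$ has $N$ elements, and $k,K$ are nonnegative integers.

**Theorem 4.1.** *Let $2\le s\le\min\{T,\sqrt N\}$ and $\Lambda_s=\log s+\frac{s\log N}T$. Against $(k,K)$-dispersed attacks,*
$$\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\max_{u:\,s(u)\le s}\bar R(u)=\Theta\Big(\min\Big\{m,\ \sqrt{m\Lambda_s}+k\Lambda_s+\frac{Ks\log N}T\Big\}\Big),$$
*with universal constants. Algorithm 2 attains this rate for all such $s$ simultaneously, and the lower bound holds for oblivious adversaries.*

The two attack terms are also tight in finer senses.

**Theorem 4.2.** *The following hold for every learner.*

1. *Let $1\le s\le\min\{T,N/2\}$ and $m\lfloor T/s\rfloor\ge KN/s$. There is a random instance with a $(0,K)$-dispersed attack that touches at most one parameter per round, and with true optima taking at most $s$ values, such that*
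$$\mathbb E\bar R_{T,m}\ge\frac{Ks}T\log\frac N{2s}.$$
2. *Let $\mu$ be any distribution supported on $s$ parameters, with entropy $H(\mu)$, and let $m\ge k(s-1)$. There is a random instance with a $(k,0)$-dispersed attack, and with true optima drawn independently from $\mu$, such that*
$$\mathbb E\bar R_{T,m}\ge\frac k3\Big(\frac{H(\mu)}{\log2}-1\Big).$$

By part 1, the last term of (9) has the optimal leading constant when $s=N^{o(1)}$. Part 2 holds even if the learner knows $\mu$. When the support of $\mu$ is separated by more than $2m^{-\beta}$, the quantity $V^2$ is the empirical entropy of the optima and converges to $H(\mu)$. So the linear dependence on $V^2$ in the per-task attack term cannot be improved.

These lower bounds, and Theorem 2.2, transfer to $L$-Lipschitz losses on a $d$-dimensional ball of radius $R$, for any $N\le(RL/2)^d$ (Appendix A.5).

## 5 Robust meta-learning with less information

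**Unknown budgets.** By Theorem 2.2, no algorithm can achieve (9) for all $K$ and all $s$ at once. Algorithm 2 is given $K$. It is almost enough to be given $s$ instead.

**Theorem 5.1.** *Given $s\ge1$, replace $K$ in (4) by $\hat K=\exp\big(\frac{\|x\|_1-1}{4sD}\big)$, where $x$ is the lifetime envelope before the update. Then (9) holds for all $u$ with $s(u)\le s$, and for every $K$ such that the realized attack is $(k,K)$-dispersed, with its last term replaced by*
$$\frac{4KsD\log(1+4K)+K(s+1)+2sD}T.$$

This bound is nearly linear in the realized budget, so it also covers attacks that are dispersed only in expectation.

**Corollary 5.1.** *Consider one task whose true or perturbed losses are $\beta$-dispersed. Suppose the attack has arbitrary sign and satisfies $\mathbb E\sup_\rho\sum_i|a_i(\rho)|=\tilde O(m^{1-\beta_a})$. Without knowing $\beta_a$, one can achieve expected true regret*
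$$\tilde O\big(\sqrt{dm}+(L+1)m^{1-\beta}+d\,m^{1-\beta_a}\big).$$

This extends the robustness guarantee of [7] to signed attacks. When $\beta=\beta_a=\frac12$ and $d=1$, it gives $\tilde O(\sqrt m)$, whereas Theorem 2.1 gives $\Omega(m^{3/4})$ for the exponential forecaster.

**Partial feedback.** In the semi-bandit model of [5], each round comes with a partition of $\mathcal N$ into at most $M$ cells, fixed before the learner's draw. The learner sees only the cell $A$ containing its action and the values of $\tilde\ell_{t,i}$ on $A$. Bandit feedback is the case of $N$ singleton cells.

**Theorem 5.2.** *Run Algorithm 2 with $\mathcal G=\{\lambda\}$, so that $D=\log N$, and with $g_{t,i}=\tilde\ell_{t,i}\mathbf 1_A/p_{t,i}(A)$. Against any adaptive $(k,K)$-dispersed attack, every fixed $u\in\mathcal N^T$ satisfies*
$$\mathbb E\bar R(u)\le\frac\Lambda\lambda+\frac{\lambda mM}2+5k\Lambda+\frac{K(s\log N+s+1)}T,$$
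*where $s=s(u)$ and $\Lambda=\Lambda(u)$.*

Neither attack term depends on $M$. Taking $T=1$, $k=0$ and $M=N$, and tuning $\lambda$, gives true bandit regret $O(\sqrt{Nm\log N})+K(\log N+2)$.

## 6 Conclusion

We determined the minimax regret of online meta-learning under signed, dispersed poisoning. Task-similarity reduces the cost of per-task attacks, and a lifetime attack is paid for only once per distinct optimum. Both guarantees come from slowing the forecaster above its past records and learning an initialization that stays below them.

Some questions remain. Our running time is proportional to the size of the net, and so is exponential in $d$. We have not shown that the extra logarithm in Theorem 5.1 is necessary. Under partial feedback, our step-size must be tuned in advance.

## A Proofs

### A.1 Proof of Theorem 2.1

First suppose $\lambda\le1/\sqrt{mk}$. Use $\ell_i(\rho)=\tilde\ell_i(\rho)=\rho$ in every round. The forecaster's density is proportional to $e^{-b\rho}$ for some $b\le\lambda m$, so it is at most $1+\lambda m$. Its mean is therefore at least $\frac1{2(1+\lambda m)}$. The regret is at least $\frac m{2(1+\lambda m)}\ge\sqrt{mk}/4$.

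Now suppose $\lambda>1/\sqrt{mk}$, and let $n=m/2$. In the first $n$ rounds, both losses equal $\rho/2$. In round $n+i$, for $i\in[n]$, use
$$\tilde\ell(\rho)=\mathbf 1\{n\rho<i\},\qquad\ell(\rho)=\mathbf 1\{n\rho<i+k\}.$$
The discontinuities are evenly spaced, so both sequences are $1$-dispersed. The attack is supported on $\{i\le n\rho<i+k\}$, and each point lies in at most $k$ of these sets.

Before round $n+i$, the cumulative perturbed loss lies between $F(\rho)-1$ and $F(\rho)$, where
$$F(\rho)=\frac{n\rho}2+\max\{0,i-n\rho\}=\frac i2+\frac{|n\rho-i|}2.$$
For $i\le n-k$, the forecaster thus plays in the attacked interval with probability at least
$$e^{-\lambda}\frac{\int_0^ke^{-\lambda v/2}\,dv}{\int_{\mathbb R}e^{-\lambda|v|/2}\,dv}=\frac{e^{-\lambda}}2\big(1-e^{-\lambda k/2}\big)\ge\frac{\min\{1,\lambda k\}}{15}\ge\frac1{15}\sqrt{\frac km}.$$
If $k\le m/4$, there are at least $m/4$ such rounds. The expected true loss then exceeds the expected perturbed loss by at least $\sqrt{mk}/60$.

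Applying Jensen's inequality in each round, the expected perturbed loss is at least
$$-\frac1\lambda\log\int_0^1e^{-\lambda\sum_i\tilde\ell_i(\rho)}\,d\rho\ \ge\ \min_\rho\sum_i\tilde\ell_i(\rho)\ \ge\ \min_\rho\sum_i\ell_i(\rho)-k.$$
The true regret is at least $\sqrt{mk}/60-k$, which proves the claim for small enough $c$. ∎

### A.2 Proof of Theorem 2.2

Let $z_0,\dots,z_T$ be distinct parameters. In both constructions, task $t$ is attacked only at $z_t$, so the attack is $(0,m)$-dispersed.

For part 1, choose these parameters uniformly at random. The true loss is $0$ at $z_0$ and $1$ elsewhere. In task $t$, the perturbed loss is also $0$ at $z_t$. The task reveals only the unordered pair $\{z_0,z_t\}$, and each member is equally likely to be $z_0$. Every round therefore has expected regret at least $\frac12$. Averaging gives a fixed instance with the claimed regret.

For part 2, the true loss is $\frac12$ at $z_0$ and $1$ elsewhere. In task $t$, the perturbed loss at $z_t$ is $0$. The true and perturbed regrets of one round are $(0,\frac12)$ at $z_0$, $(\frac12,0)$ at $z_t$, and $(\frac12,1)$ elsewhere. Their sum is always at least $\frac12$. ∎

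### A.3 Proof of Lemma 2.1

Let $\epsilon=m^{-\beta}$, fix a probability measure $w$, and write $W(\rho)=w(\mathcal B(\rho,\epsilon))$. Among the unassigned optima, select one with the largest value of $W$ as a center. Assign to it all unassigned optima within distance $2\epsilon$, and repeat. If $c_t$ is the center assigned to task $t$, then $W(c_t)\ge W(\rho_t^*)$.

Distinct centers are more than $2\epsilon$ apart. Each covering ball contains at most one of them, so there are at most $s$ centers. Their $\epsilon$-balls are disjoint, so their $W$-values sum to at most $1$. Gibbs' inequality gives
$$H(c_1,\dots,c_T)\le-\frac1T\sum_t\log W(c_t)\le-\frac1T\sum_t\log W(\rho_t^*).$$

Round each center to a net point within distance $\epsilon$. This increases neither the entropy nor the number of distinct values, and the resulting $u_t$ is within $3\epsilon$ of $\rho_t^*$. Since $\mathcal N^T$ is finite, taking the infimum over $w$ proves the lemma. ∎

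### A.4 Proofs of Theorems 4.1 and 4.2

The upper bound in Theorem 4.1 follows from Theorem 3.1 and the trivial bound $m$, since $\Lambda(u)\le4\Lambda_s$ whenever $s(u)\le s$.

The lower bounds use two random constructions. Each runs for $r$ rounds on a set of $n\ge2$ parameters. All other parameters have true and perturbed loss $1$.

*Coin construction.* This standard construction has no attack. Let $b=\min\{r,\lfloor\log_2n\rfloor\}$. Label $2^b$ of the parameters by bit strings, and give the rest loss $1$. Split the rounds into $b$ blocks, each of length at least $r/(2b)$. In each round of block $l$, toss a fair coin and give loss $1$ to the strings whose $l$th bit disagrees with it, and loss $0$ to the other strings.

The learner's expected loss is at least $r/2$. By Khintchine's inequality, in a block of length $v$ the better bit has expected loss at most $v/2-\sqrt{v/8}$. The expected regret against the best string is therefore at least $\sqrt{rb}/4$.

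*Elimination construction.* Take a random chain of nonempty sets $A_0\supset A_1\supset\dots\supset A_b$. Stage $l$ lasts at most $B$ rounds and uses
$$\tilde\ell(\rho)=\mathbf 1\{\rho\notin A_{l-1}\},\qquad\ell(\rho)=\mathbf 1\{\rho\notin A_l\}.$$
In any remaining rounds, both losses equal $\mathbf 1\{\rho\notin A_b\}$. Each parameter is attacked in at most one stage, so its total attack is at most $B$. Every element of $A_b$ has true loss zero throughout. In each round of stage $l$, the learner's expected true loss is at least
$$\mathbb E\min_\rho\Pr\big(\rho\notin A_l\mid A_0,\dots,A_{l-1}\big).\tag{11}$$

The *halving chain* starts with $2^{\lfloor\log_2n\rfloor}$ parameters and keeps a uniformly random half at each stage. Then (11) equals $\frac12$. For an integer $B\ge1$, use as many stages of length $\min\{B,r\}$ as the chain and the horizon allow. The expected regret is at least $\frac14\min\{r,B\lfloor\log_2n\rfloor\}$. This bound is trivial for $B=0$.

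**Theorem 4.1.** First run an independent construction in each task, always on the same $s$ parameters. The coin construction gives task-averaged regret $\Omega(\min\{m,\sqrt{m\log s}\})$. The halving chain with $B=k$ gives $\Omega(\min\{m,k\log s\})$.

Next form $s$ groups of $\lfloor T/s\rfloor$ consecutive tasks, and give zero losses to any leftover tasks. Each group has $r\ge mT/(2s)$ rounds. Assign the groups disjoint sets of $n=\lfloor N/s\rfloor$ parameters. Since $2\le s\le\sqrt N$, we have $\lfloor\log_2n\rfloor\ge\frac14\log_2N$. Run one independent construction across each group, and use one comparator per group.

The coin construction now gives $\Omega(\min\{m,\sqrt{ms\log N/T}\})$. The halving chain gives $\Omega(\min\{m,Bs\log N/T\})$. Each parameter receives total attack at most $B$ over all tasks, so both $B=K$ and $B=k$ are admissible.

The largest of these five bounds is at least a constant times the claimed rate. ∎

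**Theorem 4.2, part 1.** Use the same groups, with $B=K$. Start from all $n=\lfloor N/s\rfloor$ parameters of a group, and remove one uniformly random survivor in each stage of $K$ rounds. The assumption on $m$ leaves room for all $n-1$ stages. With $v$ survivors, (11) equals $1/v$. Each group therefore contributes at least
$$K\sum_{v=2}^n\frac1v\ \ge\ K\log\frac{n+1}2\ \ge\ K\log\frac N{2s}.$$
The last survivor is a true optimum of every task in its group, and of every leftover task. ∎

**Theorem 4.2, part 2.** Build a Huffman tree for $\mu$ by repeatedly merging the two lightest nodes. Its depth is at most $s-1$. In each task, draw a leaf from $\mu$. Let the chain consist of the leaf sets of the nodes on its path from the root, with $k$ rounds per stage. The drawn leaf is a true optimum.

Let $\mu_v^-\le\mu_v^+$ be the masses of the children of an internal node $v$. This node is visited with probability $\mu_v^-+\mu_v^+$. Given that it is visited, every action is outside the next set with probability at least $\mu_v^-/(\mu_v^-+\mu_v^+)$. By (11), the expected regret of the task is at least $k\sum_v\mu_v^-$.

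Suppose the heavier child of $v$ is internal. Its own children were the two lightest nodes when they were merged. The lighter child of $v$ contains some other node that was present at that time. Hence $\mu_v^+\le2\mu_v^-$. The heavier children that are leaves have total mass at most $1$. Finally, the expected depth of a binary prefix code is at least its entropy in bits. Together these facts give
$$\frac{H(\mu)}{\log2}\le\sum_v(\mu_v^-+\mu_v^+)\le3\sum_v\mu_v^-+1,$$
which proves the claim. ∎

### A.5 Transferring the lower bounds to Lipschitz losses

By a volume argument, a radius-$R$ ball contains at least $(RL/2)^d$ points at pairwise distance at least $2/L$. Choose $N$ of them, $z_1,\dots,z_N$. Extend each true or perturbed loss $f$ on these points by
$$f(\rho)=1-\max_{l\in[N]}\ \big(1-f(z_l)\big)\max\{0,\,1-L\|\rho-z_l\|_2\}.$$
The extension is $L$-Lipschitz and takes values in $[0,1]$.

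The open balls of radius $1/L$ around the $z_l$ are disjoint. Inside the $l$th ball, each loss is at least its value at $z_l$, and the attack is no larger in absolute value than at $z_l$. Outside the balls, both losses equal $1$. The budgets and optimal values are thus preserved, and moving an action to its nearest $z_l$ increases neither loss. Any learner on the ball therefore yields a learner on the $N$ points with no greater regret. ∎

### A.6 Proofs of Theorem 5.1 and Corollary 5.1

Relations (6) and (7) hold in each round with the current $\hat K$ in place of $K$. So only the lifetime terms in the proof of Theorem 3.1 change. Let $z=\exp\big(\frac{\|x_T\|_1-1}{4sD}\big)$, which bounds every value of $\hat K$.

In one round, $\|x\|_1$ increases by some $\delta\le1$. Since $4sD>1$ and $e^v-1\le2v$ on $[0,1]$, the resulting increase of $\hat K$ is at most $\hat K\delta/(2sD)$. Hence the lifetime terms in (7) sum to at least $2sD(z-1)$. The lifetime terms in (6), evaluated at the comparators, sum to at most $zsD$.

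Lemma 3.1 still holds with the realized budget $K$. The numerator of the last term of (9) therefore becomes
$$K\|x_T\|_1+Ks+zsD-2sD(z-1)=K(s+1)+2sD+sD(4K\log z-z).$$
The inequality $\log z\le\log(1+4K)+z/(1+4K)$ gives $4K\log z-z\le4K\log(1+4K)$. This proves the theorem.

For the corollary, use an $m^{-\beta}$-net and set $T=s=1$ and $k=0$. Take $K=\sup_\rho\sum_i|a_i(\rho)|$, which is at most $m$. The expected regret against the best net point is $O\big(\sqrt{mD}+D+D\log(1+4m)\,\mathbb EK\big)$. We may assume $D\le m$, since otherwise the claim is trivial.

If the true losses are dispersed, rounding the optimum to the net costs $\tilde O((L+1)m^{1-\beta})$ in expectation. If the perturbed losses are dispersed instead, it costs at most $2\,\mathbb EK$ more. ∎

### A.7 Proof of Theorem 5.2

Bound (10) holds for every realization, with $\Delta=0$. Condition on the past and on the current losses and partition. Every cell has positive probability, so $\mathbb Eg_{t,i}(\rho)=\tilde\ell_{t,i}(\rho)$ for each $\rho$. Moreover,
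$$\mathbb E\langle p_{t,i},g_{t,i}^2\rangle=\sum_A\frac{\sum_{\rho\in A}p_{t,i}(\rho)\tilde\ell_{t,i}(\rho)^2}{p_{t,i}(A)}\le M.$$
Since $1-e^{-v}\ge v-v^2/2$ for $v\ge0$, we get $\mathbb E\phi_{t,i}\ge\langle p_{t,i},\tilde\ell_{t,i}\rangle-\lambda M/2$. For fixed $u$, it follows that $\mathbb E\,\mathcal E\le\lambda mM/2$. Taking expectations in (10) completes the proof. ∎
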